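# Dwell Time Versus Number of Controller Updates for Unknown Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how slowly an unknown linear system must switch if its controller may be redesigned only $r$ times per switch. Between redesigns the control law is affine, and may be dynamic and time-varying. The modes have $m$ inputs and any state dimension. Each is stabilizable with time constant $h$, with norms and overshoot at most $\kappa$, where $\kappa$ exceeds a fixed power of $2h$. Put $\Lambda=h\ln\kappa$. For deterministic controllers that are told the switching instants, the critical dwell time over this class is shown to be, up to absolute constants,
$$m\min_{1\le \ell\le r}\ell\,\Lambda^{1+1/\ell}.$$
Hiding the instants costs at most one more update per switch. The upper bound is attained by an event-triggered controller that needs no offline data and is input-to-state practically stable (ISpS) for every bounded disturbance. While the disturbance obeys a known bound, it solves at most $r$ semi-definite programs (SDPs) per switch. The lower bound holds without noise, in sufficiently high dimension, when every switch may bring a new mode. A scalar example shows that, with hidden instants and finitely many updates per switch, the offset in the ISpS estimate cannot be removed.

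## 1 Introduction

A controller computed from data is valid only while the plant resembles the one that produced the data. For a time-invariant plant, one experiment and one SDP can suffice (De Persis and Tesi, 2021). For a plant that switches among unknown modes, the design has to be repeated online.

Rotulo et al. (2022) solve an SDP at every step from noise-free data. Liu et al. (2023) treat small disturbances and solve the SDP intermittently, with an auxiliary function deciding when to probe and when to redesign. Both works assume controllable modes. Their dwell time must exceed a buffer length of order $nm$, where $n$ is the state dimension, as well as a plant-dependent constant. Eising et al. (2023) rely on data collected beforehand from every mode. More recently, Chekan et al. (2026) learn safe dwell times in a linear quadratic setting, and Sun and Jadbabaie (2026) analyze supervisory switching over a finite list of controllers.

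For a single unknown plant, Chen and Hazan (2021) prove that an exponentially large transient is unavoidable. Hu et al. (2022) and Zhang et al. (2024, 2025) reduce the dependence on $n$ under spectral assumptions. Infrequent updates are a familiar device in regret minimization (Abbasi-Yadkori and Szepesvári, 2011), and their price is known for bandits (Perchet et al., 2016). To our knowledge, their price for stabilization has not been determined.

The aim of this paper is to answer the question raised by the intermittent design of Liu et al. (2023): how many controller updates does a plant switch require, and what is lost by making fewer? The contributions are as follows.

- **c1)** For modes with known stabilizability constants and a known noise bound, a controller is designed that uses one restart and at most $r$ SDPs per switch. Its dwell time, gain and buffer length do not depend on $n$ (Theorem 3.1).
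- **c2)** For $\kappa$ above a fixed power of $2h$ and large $n$, no deterministic controller with $r$ updates per switch improves this dwell time by more than a constant factor. This holds even if it receives a free update at every switching instant (Theorem 4.1).
- **c3)** With hidden instants, a finite number of updates per switch is shown to be incompatible with input-to-state stability without offset (Theorem 4.2).

Several ingredients are borrowed. Geometrically growing pulses come from Chen and Hazan (2021). Alternating experiments with redesign goes back to Lee et al. (1993), and closed-loop identification of coprime factors to Van den Hof et al. (1995). The gradual improvement of a growth rate resembles discount annealing (Lamperski, 2020; Perdomo et al., 2021), and its geometric schedule resembles the grids of Perchet et al. (2016). Restarting when a predicted bound fails is classical (Fu and Barmish, 1986), and Liu (2026) combines it with pulse trials.

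*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, a prime is the transpose, and $*$ is the conjugate transpose. The vectors $e_i$ form the standard basis, and $y_+=\max\{y,0\}$. Signals and causal filters are identified with power series $F=\sum_{t\ge0}F_tz^t$. We write $\omega=[x'\ u']'$ and $E=[0\ I_m]'$, so that $u=E'\omega$. The letters $C$ and $c_1$ denote positive absolute constants, and $C$ may change from line to line.

## 2 Preliminaries and Problem Formulation

### 2.1 Linear feedback of a single mode

Let $\kappa\ge4$ and $1\le h\le\kappa$. Denote by $\mathcal S(\kappa,h)$ the set of pairs $(A,B)$ for which some $K$ satisfies
$$\|[A\ B]\|\le\kappa,\qquad\|K\|\le\kappa,\qquad\|(A+BK)^t\|\le\kappa e^{-t/h}\quad(t\ge0).\tag{1}$$
Every stabilizable pair belongs to such a class. Put $\nu=1/(2h)$ and $\gamma=32\kappa^4$. For $\alpha\ge0$ and an integer $H\ge1$, define
$$\|F\|_\alpha=\sum_{t\ge0}\|F_t\|e^{(\nu-\alpha)t},\qquad |F|_H=\sum_{t<H}\|F_t\|e^{\nu t}.$$
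Both are submultiplicative, and $|F|_H\le e^{\alpha H}\|F\|_\alpha$.

With a mode satisfying (1), associate
$$F_\star=\begin{bmatrix}I\\K\end{bmatrix}(I-z(A+BK))^{-1},\quad\Psi_\star=E+zF_\star B,\quad X_\star=E'-zK[A\ B].$$
These series are used only in the analysis. Each has $\|\cdot\|_0\le\gamma$, and direct multiplication gives $X_\star\Psi_\star=I$. Every trajectory of $x(k+1)=Ax(k)+Bu(k)+d(k)$ satisfies
$$\omega=\Psi_\star(u-Kx)+F_\star(x(0)+zd).$$

A filter $X$ with $X_0=E'$ and a probing signal $g$ define the control law $X\omega=g$, that is,
$$u(t)=g(t)-\sum_{i=1}^tX_i\,\omega(t-i).$$
Eliminating $u-Kx$ gives the closed loop
$$\omega=\Psi g+\Upsilon(x(0)+zd),\qquad\Psi=\Psi_\star(X\Psi_\star)^{-1},\quad\Upsilon=(I-\Psi X)F_\star.\tag{2}$$

**Definition 2.1.** A filter $X$ is *$\alpha$-good* for the mode if $X_0=E'$, $\|X\|_\alpha\le\gamma^7$ and $\|(X\Psi_\star)^{-1}\|_\alpha\le\gamma^7$.

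An $\alpha$-good filter satisfies
$$\|\Psi\|_\alpha\le\gamma^8,\qquad\|\Upsilon\|_\alpha\le\gamma^{17}.\tag{3}$$
It limits the growth exponent to $\alpha-\nu$, and it is stabilizing if $\alpha<\nu$. The open loop $X=E'$ is $\ln(2\gamma)$-good, because $\|E'\Psi_\star-I\|_{\ln(2\gamma)}\le1/2$.

### 2.2 Switched system and problem formulation

Consider
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+d(k),\tag{4}$$
where $x(k)\in\mathbb R^n$ is measured and $u(k)\in\mathbb R^m$. The mode is constant between consecutive switching instants. The system has *dwell time* $\tau$ if these instants are at least $\tau$ apart. Let $N_\sigma(k',k)$ be their number in $(k',k]$.

**Assumption 2.1 (Unknown modes).** All modes belong to $\mathcal S(\kappa,h)$, with $\kappa$ and $h$ known. The modes themselves are unknown, and their number is unrestricted.

The switching instants are *announced* if the controller learns of each one when it occurs, and *hidden* otherwise. A nominal noise bound $\bar d>0$ is given.

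**Definition 2.2 (Update budget).** At each step, after reading $x(k)$, a controller decides whether to *update*. Time $0$ is an update. At an update time $k'$, it selects a law
$$u(k)=g(k)+\sum_{t=k'}^kK(k,t)x(t),\qquad k\ge k',\tag{5}$$
which it follows until the next update. Decisions and selected laws are arbitrary deterministic functions of the information available when they are made. Updates at time $0$ and at announced instants are free. The controller has *budget* $r$ if, whenever $\|d\|_\infty\le\bar d$, the number of other updates up to any time $k$ is at most $r(1+N_\sigma(0,k))$.

The form (5) includes open-loop probing, static gains, and dynamic or time-varying linear feedback. With unlimited updates, it includes every deterministic causal controller.

**Definition 2.3 (ISpS; Jiang et al., 1994).** A controller achieves ISpS at dwell time $\tau$ if there are $\eta_1\in\mathcal{KL}$, $\eta_2\in\mathcal K$ and $c_0\ge0$ such that
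$$\|x(k)\|\le\eta_1(\|x(0)\|,k)+\eta_2(\|d\|_\infty)+c_0\tag{6}$$
for all $x(0)$, all bounded $d$, and all systems (4) with dwell time $\tau$ that satisfy Assumption 2.1.

**Problem 1.** Find the least dwell time $\tau_r^*$ at which, for every $n$, some controller with budget $r$ achieves ISpS.

The answer is expressed through
$$\Lambda=h\ln\kappa,\qquad\Phi(r)=\min_{\ell\in\{1,\dots,r\}}\ell\Lambda^{1/\ell},\qquad\mathcal E_r=m\,\Phi(r)\ln\kappa.\tag{7}$$

## 3 Data-driven Control with Few Updates

### 3.1 Robust data-driven controller

Let $\ell$ attain the minimum in (7), and set
$$\beta=\frac1{4h},\qquad\alpha_0=\ln(2\gamma),\qquad q=(\alpha_0/\beta)^{1/\ell},\qquad\alpha_j=\alpha_0q^{-j},$$
$$H_j=\Big\lceil\frac{42\ln\gamma}{\alpha_j}\Big\rceil,\qquad\Delta=\gamma^{61q},\qquad G=\Delta^{12m\ell}.$$
Then $\alpha_\ell=\beta=\nu/2$, and
$$\gamma^{17}e^{\alpha_{j-1}H_j}\le\Delta\qquad(1\le j\le\ell).\tag{8}$$

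The controller works in episodes. An episode starting at time $k_0$ sets $b=\max\{\|x(k_0)\|,\bar d\}$ and $X^{(0)}=E'$. It runs $\ell$ learning stages followed by a regulation phase. Each of these counts time from its own start and ignores earlier samples.

*Experiment.* Stage $j$ lasts $mH$ steps, where $H=H_j$. With $b_j=\Delta^{10m(j-1)}b$, it applies
$$X^{(j-1)}\omega=b_j\sum_{i=1}^m\Delta^{8i}e_iz^{(i-1)H}.\tag{9}$$
The samples define a matrix polynomial $\hat\Psi$ of degree less than $H$ by
$$\hat\Psi_0=E,\qquad\hat\Psi_te_i=\frac{\omega((i-1)H+t)}{b_j\Delta^{8i}}\quad(1\le t<H).$$

*Redesign.* At the end of the stage, find a real $m\times(n+m)$ polynomial $Z$ of degree less than $H$ such that
$$Z_0=E',\qquad|Z|_H\le\Delta,\qquad|Z\hat\Psi-I|_H\le\Delta^{-3},\qquad|\hat\Psi Z|_H\le2\gamma^2.\tag{10}$$
The constraints bound sums of spectral norms of affine expressions, so (10) is an SDP. Let $\Pi$ be $\hat\Psi Z$ truncated to degrees less than $H$. On the circle $|z|=e^{\nu-\alpha_j/2}$, factor
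$$I+\gamma^{12}(I-\Pi)(I-\Pi)^*=WW^*,\qquad\text{and set}\quad X^{(j)}=E'W(0)W^{-1}.\tag{11}$$
Here we use the matrix Fejér–Riesz theorem (Rosenblum, 1968). A trigonometric matrix polynomial that is positive definite on a circle equals $WW^*$ there, for a square matrix polynomial $W$ that is invertible on the closed disc. Real coefficients admit a real $W$.

*Regulation.* After stage $\ell$, apply $X^{(\ell)}\omega=0$.

*Restart.* Throughout the episode, evaluate the auxiliary function
$$\mathcal V(k)=G\max\{e^{-\beta(k-k_0)}\|x(k_0)\|,\ \bar d\}.\tag{12}$$
A new episode starts at $k>k_0$ if (10) is found infeasible at $k$, or if the intended input would give $\|\omega(k)\|>\mathcal V(k)$. The intended input is then discarded. If the instants are announced, a new episode also starts at each of them.

### 3.2 Feasibility of SDP (10)

The next lemmas are proved in Appendices A.1–A.3. In the first two, the mode is constant during stage $j$, the filter $X^{(j-1)}$ is $\alpha_{j-1}$-good, and $\Psi$ is its closed-loop map in (2).

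**Lemma 3.1.** *If the initial state of the stage and the disturbances have norm at most $b_j$, then $\|\omega(t)\|\le\Delta^{10m}b_j$ under (9) for $t\le mH$, and $|\hat\Psi-\Psi|_H\le\Delta^{-4}$.*

**Lemma 3.2.** *If $|\hat\Psi-\Psi|_H\le\Delta^{-4}$, then (10) is feasible, and every solution yields an $\alpha_j$-good filter $X^{(j)}$.*

Thus each redesign divides the exponent by $q$, while the constant $\gamma^7$ stays the same.

**Lemma 3.3.** *Suppose that an episode started at $k_0$ has had no restart before $k$. If the mode is constant and $\|d\|\le\mathcal V(k)/G$ on $[k_0,k)$, then neither infeasibility nor the threshold (12) causes a restart at $k$.*

### 3.3 Stability analysis

**Theorem 3.1.** *Let Assumption 2.1 hold, with $\kappa\ge4$ and $1\le h\le\kappa$, and let $r\ge1$. The controller (9)–(12) has the following properties for every $n$.*

*i) If $\|d\|_\infty\le\bar d$, then up to time $k$ it restarts at most $N_\sigma(0,k)$ times and solves at most $r(1+N_\sigma(0,k))$ SDPs. It has budget $r$ for announced instants and budget $r+1$ for hidden instants.*

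*ii) If the dwell time is at least $Ch\mathcal E_r$, then for every bounded $d$,*
$$\|x(k)\|\le e^{C\mathcal E_r}\big(e^{-k/(8h)}\|x(0)\|+\|d\|_\infty+\bar d\big).\tag{13}$$

*iii) Each SDP uses at most $Cm\Lambda$ samples.*

**Proof.** Let $0=k_0<k_1<\cdots$ be the starting times of the episodes. Call the restart $k_{i+1}$ *false* if $(k_i,k_{i+1}]$ contains no switching instant. By Lemma 3.3, a false restart implies
$$\max\{e^{-\beta(k_{i+1}-k_i)}\|x(k_i)\|,\ \bar d\}<\|d\|_\infty.\tag{14}$$
If $\|d\|_\infty\le\bar d$, there is therefore no false restart. With announced instants, every restart then falls on a switching instant and is free. An episode contains at most $\ell\le r$ redesigns, and between them the law has the form (5). This proves i).

For ii), put $D=\max\{\bar d,\|d\|_\infty\}$ and $G_1=3\kappa G$. Every applied input obeys $\|\omega(k)\|\le\mathcal V(k)$, including the first input of an episode. Hence (4) gives
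$$\|x(k)\|\le G_1\max\{e^{-\beta(k-k_i)}\|x(k_i)\|,\ D\},\qquad k_i\le k\le k_{i+1}.\tag{15}$$
By (14), the state has norm at most $G_1D$ at a false restart. Iterate (15) from the last false restart, or from $0$ if there is none. Each later restart can be assigned its own switching instant, so
$$\|x(k)\|\le\max\Big\{G_1^{1+N_\sigma(0,k)}e^{-\beta k}\|x(0)\|,\ \max_{0\le k'\le k}G_1^{2+N_\sigma(k',k)}e^{-\beta(k-k')}D\Big\}.$$
Now $N_\sigma(k',k)\le1+(k-k')/\tau$. For $\tau\ge2\beta^{-1}\ln G_1$, the right side is at most $G_1^3\max\{e^{-\beta k/2}\|x(0)\|,D\}$. Since $q\le C\Lambda^{1/\ell}$, we have $\ln G_1\le C\mathcal E_r$, which proves ii).

Finally, $mH_j\le m\lceil168h\ln\gamma\rceil$, which proves iii). ∎

**Remark 3.1 (Relative to Liu et al., 2023).** Theorem 3.1 needs no controllability, offline data, rank condition or smallness of the noise. The buffer may hold fewer than $n$ samples. In exchange, $\kappa$ and $h$ must be known, and the pulses are large. The absolute constants have not been optimized, so the controller is meant to establish the achievable order.

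## 4 Fundamental Limits

### 4.1 Lower bound on the dwell time

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $h\ge1$, $\kappa\ge(2h)^{c_2}$, $r\ge1$ and $n\ge m^2\Lambda^2$. Then there is an integer $\tau\ge c_1h\mathcal E_r$ such that, for every controller with budget $r$ and announced instants, and every $x(0)\ne0$, some sequence of modes in $\mathcal S(\kappa,h)$, switched at the multiples of $\tau$, gives*
$$\|x(J\tau)\|\ge e^{c_1J\mathcal E_r}\|x(0)\|\qquad(J=1,2,\dots)\tag{16}$$
*with $d=0$. If $r\ge\ln\Lambda$, this holds for controllers with unlimited updates too. If an arbitrarily small disturbance is allowed, the modes can be taken controllable.*

Theorems 3.1 and 4.1 together answer Problem 1.

**Corollary 4.1.** *Let $h\ge1$ and $\kappa\ge(2h)^{c_2}$. For announced instants,*
$$c_1m\Lambda\,\Phi(r)\le\tau_r^*\le Cm\Lambda\,\Phi(r).$$
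*For hidden instants and $r\ge2$, the same holds with $\Phi(r-1)$ in the upper bound.*

For announced instants, the orders are as follows. The last column is the logarithm of the best constant in an estimate of the form (13). Its lower bound is the case $J=1$ of (16), which involves no switch.

| Updates per switch | Critical dwell time | Logarithm of the gain |
|---|---|---|
| $1$ | $m\Lambda^2$ | $m\Lambda\ln\kappa$ |
| $2$ | $m\Lambda^{3/2}$ | $m\Lambda^{1/2}\ln\kappa$ |
| $r\le\ln\Lambda$ | $mr\Lambda^{1+1/r}$ | $mr\Lambda^{1/r}\ln\kappa$ |
| $r\ge\ln\Lambda$, or unlimited | $m\Lambda\ln\Lambda$ | $m\ln\Lambda\,\ln\kappa$ |

Since $\Phi(r-1)\le\Lambda^{1/(r(r-1))}\Phi(r)$, the bounds for hidden instants also match once $r\ge1+\sqrt{\ln\Lambda}$.

The proof builds a mode whose unstable parts appear one after another. A part that first appears at time $t$ can have a growth exponent of order $m\ln\kappa/t$. No affine law chosen beforehand can contain that growth for all values of the unknown parameters. Each part therefore costs the controller an update, and delaying the update is paid for in growth.

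### 4.2 A family of modes

Put
$$\theta=\varepsilon\ln\kappa,\qquad a=m\theta,\qquad\rho=e^{-2/h},$$
where $\varepsilon\le1$ is the absolute constant of Lemma 4.1 below. Choose $c_2$ so large that
$$\theta\ge108\ln(\theta h),\qquad\theta\ge128\cdot65^7.\tag{17}$$
In Section 4 and Appendices A.4–A.5, set
$$\ell_*=\lfloor\log_{65}(\theta h/128)\rfloor,\qquad\ell=\min\{r,\ell_*\},\qquad p=(\theta h/128)^{1/\ell},$$
$$\bar t=mp^\ell=ah/128,\qquad T=\lceil\ell p\bar t\rceil,\qquad R=p^{27}.$$
Then $p\ge65$. Since $\ell_*\ge7$, we also have $p\le130$ when $\ell=\ell_*$.

The state contains a *register*
$$\varphi(k)=\big(u(k-1),\ \rho u(k-2),\ \dots,\ \rho^{2T-1}u(k-2T)\big)$$
and at most $2\ell$ *loops*. For an integer $t\in[m,\bar t)$, put
$$\lambda=a/t,\qquad N=\lceil\lambda^{-1}\ln R\rceil,\qquad\bar w=e^{\lambda N}.$$
By (17),
$$128/h<\lambda\le\theta,\qquad N\le\min\{t,\theta h\},\qquad R\le\bar w\le e^{2\theta}.\tag{18}$$
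A *loop of age $t$* has the state $(s(k),\dots,s(k-N+1))$ and the dynamics
$$s(k)=w\,s(k-N)+\sum_if_i\rho^iu(k-2-i).\tag{19}$$
Here $w\in[\bar w,2\bar w]$, and $f(z)=\sum f_iz^i$ is a real row polynomial of degree less than $2T$. The sum in (19) is a linear function of $\varphi(k-1)$. The loop is *admissible* if
$$\sum_i\|f_i\|^2\le81,\qquad\|f(\rho\zeta)\|\ge e^{-202\theta}\quad\text{whenever }w\zeta^N=1.\tag{20}$$

Reserve $\lfloor\theta h\rfloor$ coordinates for each loop. Unused coordinates have zero rows and columns in $A$ and zero rows in $B$. Since $\ell p\le p^\ell$, the dimension needed is at most $m^2\Lambda^2$.

**Lemma 4.1.** *There is an absolute constant $\varepsilon>0$ such that the following holds under (17). If all loops are admissible and their ages satisfy $t_{i+1}\ge4t_i$, then the mode lies in the interior of $\mathcal S(\kappa,h)$.*

Write $U(k)=\max_{0\le i<k}\|u(i)\|$, with inputs at negative times equal to zero. Put $V(k)=U(k)$ for $k<T$, and $V(T)=\max\{U(T),\|x(T)\|\}$.

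**Lemma 4.2.** *Let a controller run without noise on such a mode up to time $t\in[m,\bar t)$, with $U(t)>0$ and a loop slot unused. One can add an admissible loop of age $t$, whose state is zero up to time $t$, and find an integer $t^+\in[4t,T]$ with the following property. With $\xi=t^+/t$, whichever of these statements we choose holds.*

*a) $V(t^+)\ge U(t)e^{a(\xi-16)_+/8}$. Moreover, the controller updates in $(t,t^+]$, or $\xi\ge p^2$, or $t^+=T$.*

*b) $\xi\ge65$ and $V(t^+)\ge U(t)e^{a\xi/8}$.*

The proofs are in Appendices A.4 and A.5.

**Proof of Theorem 4.1.** Take $\tau=T-m$, so that $\tau\ge a\ell ph/256$.

*Step 1: Construction of one mode.* Label the times of a dwell interval $m,\dots,T$. The class $\mathcal S(\kappa,h)$ is invariant under orthogonal changes of state coordinates. We may therefore identify the nonzero initial state with the register produced by one fictitious input $u(m-1)$, all earlier inputs being zero. Then $U(m)=\|x(m)\|$.

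Start at $t_1=m$ with no loops, and apply Lemma 4.2 repeatedly, setting $t_{i+1}=t_i^+$ and $\xi_i=t_{i+1}/t_i$. Stop after $S$ applications, as soon as $t_{S+1}\ge\bar t$ or $S=2\ell$. A new loop does not alter the states already observed. The whole trajectory is thus generated by one fixed mode, which lies in $\mathcal S(\kappa,h)$ by Lemma 4.1. The register retains all inputs, so
$$\|x(T)\|\ge\rho^TV(t_{S+1})\ge e^{-a\ell p/32}V(t_{S+1}).\tag{21}$$

*Step 2: The case $r\le\ell_*$.* Here $\ell=r$. Use option a). Let $\ell'$ be the number of updates strictly inside the interval, and put $L=\ln p-\frac12$. We claim that
$$\sum_{i=1}^S(\xi_i-16)_+\ge p\Big(\frac\ell2+(\ell-\ell')L\Big).\tag{22}$$
The inequality $\xi\ge p(1+\ln(\xi/p))$ gives $\xi-16\ge p(\ln\xi-L)$ for all $\xi>0$. For $\xi\ge p^2$, we also have $\xi-16\ge p\ln\xi$. Let $S'$ count the indices with $\xi_i<p^2$. The left side of (22) is then at least
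$$p\big(\ln(t_{S+1}/m)-S'L\big).$$
There are three possibilities.

- If $\bar t\le t_{S+1}<T$, then $\ln(t_{S+1}/m)\ge\ell\ln p$ and $S'\le\ell'$.
- If $t_{S+1}=T$, then $\ln(t_{S+1}/m)\ge(\ell+1)\ln p$ and $S'\le\ell'+1$.
- If $t_{S+1}<\bar t$, then $S=2\ell$ and fewer than $\ell/2$ of the ratios reach $p^2$. Hence $\ell'\ge3\ell/2$, and the right side of (22) is negative.

In each case (22) follows. Together with (21), it gives
$$\ln\frac{\|x(T)\|}{\|x(m)\|}\ge\frac{a\ell p}{32}+\frac{apL}8(\ell-\ell').\tag{23}$$
In particular $x(T)\ne0$, and the construction can be repeated on the next interval. Over the first $J$ intervals, the budget gives $\sum\ell'\le J\ell$. Summing (23) and returning to the original clock,
$$\|x(J\tau)\|\ge e^{Ja\ell p/32}\|x(0)\|.\tag{24}$$

*Step 3: The case $r>\ell_*$.* This includes $r\ge\ln\Lambda$. Use option b), which does not refer to updates. Since $65^{2\ell}\ge p^\ell$, the construction ends with $t_{S+1}\ge\bar t$. The function $\xi/\ln\xi$ increases on $[65,\infty)$, so
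$$\sum_i\xi_i\ge\frac{65}{\ln65}\,\ell\ln p\ge65\ell\ge\frac{\ell p}2.$$
With (21), this gives (24) again.

*Step 4: Conclusion.* In both cases $\Phi(r)\le\ell\Lambda^{1/\ell}\le128\varepsilon^{-1}\ell p$. Hence $a\ell p\ge\varepsilon^2\mathcal E_r/128$, which proves (16) and the bound on $\tau$.

Controllable pairs are dense, and our modes are interior points of the class. Replace each mode $(A,B)$ by a nearby controllable pair $(\tilde A,\tilde B)$, and set $d=[A-\tilde A\ \ B-\tilde B]\,\omega$. The trajectory is unchanged. Each mode is active for a finite time, so $\|d\|_\infty$ can be made arbitrarily small. ∎

**Remark 4.1.** The first $J$ intervals use only $J$ modes. Theorem 4.1 therefore also excludes an estimate (6) that is uniform over all finite mode sets. It does not concern the long-run behavior for one fixed finite set.

### 4.3 The offset cannot be removed

**Theorem 4.2.** *Let $n=m=1$, and let the instants be hidden. If a controller with a finite budget achieves (6) at some dwell time, then $c_0\ge\bar d/3$.*

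**Proof.** The modes $(w,1)$ with $|w|\le3$ belong to $\mathcal S(\kappa,h)$. Fix $\delta>0$ and take $x(0)=0$. For $\|d\|_\infty\le\delta$, estimate (6) gives $|x(k)|\le\bar x:=\eta_2(\delta)+c_0$.

At a time $k\ge1$ when a switch is allowed, choose $d(k-1)\in\{0,\delta\}$ so that $x(k)\ne0$. Switch to $(w,1)$ and set $d=0$. If the law in force at $k$ were kept, $x(k+t)$ would be a polynomial in $w$ of degree $t$ with leading coefficient $x(k)$. By Chebyshev's extremal property, its maximum modulus on $[-3,3]$ would be at least $(3/2)^t|x(k)|$. This exceeds $\bar x$ for large $t$, so some $w$ forces an update after $k$.

Repeating the argument produces a trajectory with infinitely many updates and $|x|\le\bar x$. The same data are generated without any switch by the mode $(0,1)$, under a disturbance bounded by $3\bar x+\delta$. A finite budget therefore requires $3\bar x+\delta>\bar d$. Now let $\delta\to0$. ∎

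## 5 Conclusions

For the class $\mathcal S(\kappa,h)$ with $\kappa\ge(2h)^{c_2}$ and announced switching instants, we determined the order of the critical dwell time for every update budget. One update per switch gives $m\Lambda^2$, and two give $m\Lambda^{3/2}$. About $\ln\Lambda$ updates do as well, in order, as an update at every step. An auxiliary function replaces the announcements at the cost of one more update. Whether that extra update is necessary is not settled here. The lower bounds also leave open randomized controllers and small state dimensions.

## Appendix A

### A.1 Proof of Lemma 3.1

Write $\alpha=\alpha_{j-1}$. By (3), the term $\Upsilon(x(0)+zd)$ in (2) has norm at most $\gamma^{17}e^{\alpha t}b_j$ at time $t$. The term $\Psi g$ has norm at most $\gamma^8e^{\alpha t}\Delta^{8m}b_j$. For $t\le mH$, (8) bounds their sum by $2\Delta^{9m}b_j\le\Delta^{10m}b_j$.

Let $\mathcal J$ be the shift with $\mathcal Je_1=0$ and $\mathcal Je_i=e_{i-1}$. For $1\le t<H$, (2) and (9) give
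$$\hat\Psi_t-\Psi_t=\sum_{l\ge1}\Delta^{-8l}\Psi_{t+lH}\mathcal J^l+D_t,$$
where column $i$ of $D_t$ has norm at most $\gamma^{17}e^{\alpha iH}\Delta^{-8i}\le\Delta^{-7i}$. Since $\|\Psi_{t+lH}\|\le\Delta^{l+1}$,
$$\|\hat\Psi_t-\Psi_t\|\le(\Delta+1)\sum_{l\ge1}\Delta^{-7l}\le4\Delta^{-6}.$$
The constant terms both equal $E$. As $\nu\le2\alpha$, (8) gives $\sum_{t<H}e^{\nu t}\le2he^{2\alpha H}\le\Delta^2/4$. The second claim follows. ∎

### A.2 Proof of Lemma 3.2

Write $X=X^{(j-1)}$, $Y=X^{(j)}$, $\alpha=\alpha_j$ and $|\cdot|=|\cdot|_H$. By (8), each of $|\Psi|$, $|X\Psi_\star|$ and $|X\Psi_\star X_\star|$ is at most $\Delta$.

*Step 1: Feasibility.* Let $Z$ be the truncation of $X\Psi_\star X_\star$. Then $Z_0=E'$, and modulo $z^H$ we have $Z\Psi=I$ and $\Psi Z=\Psi_\star X_\star$. Replacing $\Psi$ by $\hat\Psi$ changes either product by at most $\Delta^{-3}$ in $|\cdot|$. Thus (10) holds.

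*Step 2: $\Pi$ is nearly a projection.* Let $Z$ be any solution of (10). Then $\Pi_0=EE'$ and $\|\Pi\|_0\le2\gamma^2$. Define
$$R_1=(I-\Psi_\star X_\star)\Pi,\qquad R_2=(I-\Pi)\Psi_\star.$$
We have $(I-\Psi_\star X_\star)\Psi=0$ and $\Psi_\star=\Psi X\Psi_\star$. Hence, modulo $z^H$,
$$R_1=(I-\Psi_\star X_\star)(\hat\Psi-\Psi)Z,$$
$$R_2=\big[\hat\Psi(I-Z\hat\Psi)+(I-\Pi)(\Psi-\hat\Psi)\big]X\Psi_\star.$$
It follows that $|R_i|\le3/\Delta$ for $i=1,2$. Also $\|R_i\|_0\le4\gamma^4$. Splitting the series at $H$ gives
$$\|R_i\|_{\alpha/2}\le3/\Delta+4\gamma^4e^{-\alpha H/2}\le\gamma^{-16}.$$

For the rest of this proof, $\|\cdot\|_\infty$ is the supremum on the circle of radius $\varrho=e^{\nu-\alpha/2}$. It is dominated by $\|\cdot\|_{\alpha/2}$. For $F$ analytic on the closed disc, Cauchy's estimate gives
$$\|F\|_\alpha\le(1+2/\alpha)\|F\|_\infty\le\gamma\|F\|_\infty.\tag{25}$$
The identity $\Pi-\Pi^2=R_2X_\star\Pi+(I-\Pi)R_1$ shows that $\|\Pi-\Pi^2\|_\infty\le\gamma^{-12}$.

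*Step 3: Bounds on $Y$.* By (11),
$$\|\Pi W\|_\infty^2\le\|\Pi\|_\infty^2+\gamma^{12}\|\Pi-\Pi^2\|_\infty^2\le9\gamma^4.$$
The polynomial $E'\Pi W$ takes the value $E'W(0)$ at zero. The maximum principle therefore gives $\|E'W(0)\|\le3\gamma^2$. Since $YW=E'W(0)$, (11) yields
$$\|Y\|_\infty\le3\gamma^2,\qquad\|Y(I-\Pi)\|_\infty\le3\gamma^{-4}.$$
Clearly $Y_0=E'$, and (25) gives $\|Y\|_\alpha\le\gamma^7$.

*Step 4: Inversion of $Y\Psi_\star$.* The polynomial $F=WW(0)'E$ has $\|F\|_\infty\le12\gamma^{10}$. On the circle it equals $WW^*Y^*$, so
$$\Pi F=\Pi Y^*+R_3,\qquad R_3=\gamma^{12}(\Pi-\Pi^2)\big(Y(I-\Pi)\big)^*,\qquad\|R_3\|_\infty\le3\gamma^{-4}.$$
Thus the polynomial $Q=X_\star\Pi F$ has $\|Q\|_\infty\le7\gamma^5$. The analytic function $M=Y\Psi_\star Q=Y(\Pi-R_1)F$ satisfies
$$M-YY^*=-Y(I-\Pi)Y^*+YR_3-YR_1F$$
on the circle. The norm of this difference is at most $18\gamma^{-2}+36\gamma^{-4}\le\delta:=1/(4\gamma)$.

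The negative Fourier coefficients of $M$ vanish, so those of $YY^*$ have norm at most $\delta$. Since $YY^*$ is Hermitian, the same holds for its positive coefficients. Its mean is
$$\Omega=\sum_tY_tY_t'\varrho^{2t}\succeq I.$$
Consequently $\|M_0-\Omega\|\le\delta$, and $\|M_t\|\varrho^t\le2\delta$ for $t\ge1$. Summing as in (25) gives $\|M-\Omega\|_\alpha\le2\delta\gamma=1/2$. A Neumann series then gives $\|M^{-1}\|_\alpha\le2$. Finally,
$$\|(Y\Psi_\star)^{-1}\|_\alpha=\|QM^{-1}\|_\alpha\le14\gamma^6\le\gamma^7.\qquad∎$$

### A.3 Proof of Lemma 3.3

Put $D=\mathcal V(k)/G=\max\{e^{-\beta(k-k_0)}b,\bar d\}$, so that $D\le b$. The filter $X^{(0)}$ is $\alpha_0$-good. Apply Lemmas 3.1 and 3.2 inductively to the stages reached by time $k$. By causality, the growth bound also applies to an unfinished stage. Stage $j$ starts from a state of norm at most $b_j$, its SDP is feasible if reached, and the resulting filter is $\alpha_j$-good.

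During learning, therefore, $\|\omega\|\le\Delta^{10m\ell}b$. The learning time $T_L=m\sum_jH_j$ satisfies $e^{\beta T_L}\le\gamma^{43m\ell}\le\Delta^{m\ell}$. If $k$ falls in a learning stage, this gives $\|\omega(k)\|\le\Delta^{11m\ell}D\le\mathcal V(k)$.

During regulation, $\nu-\alpha_\ell=\beta$. Hence (2) and (3) give
$$\|\omega(k)\|\le\gamma^{17}\big(e^{-\beta(k-k_0-T_L)}\Delta^{10m\ell}b+D\big)\le2\gamma^{17}\Delta^{11m\ell}D\le\mathcal V(k).\qquad∎$$

### A.4 Proof of Lemma 4.1

All constants $C$ in this proof are independent of $\varepsilon$. Index the loops by $j$, and put $\chi_j(z)=1-w_jz^{N_j}$ and $\varrho=e^{1/h}$. The exponents $\lambda_j$ decrease by factors of at least four. By (17),
$$\sum_j\ln\bar w_j\le2\ell\ln R+\sum_j\lambda_j\le2\theta.$$
On $|z|=\varrho$ we have $1\le|\chi_j|\le3\bar w_j^2$. Any product of distinct $\chi_j$ is thus bounded by $e^{C\theta}$ on that disc.

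The roots of $\chi_j$ are simple and have modulus $e^{-\tilde\lambda_j}$, with $\tilde\lambda_j\in[\lambda_j,2\lambda_j]$. For $i\ne j$, we have $|\tilde\lambda_i-\tilde\lambda_j|\ge\tilde\lambda_i/2$. At a root $\zeta$ of $\chi_j$, the number
$$|w_i\zeta^{N_i}|=e^{(\tilde\lambda_i-\tilde\lambda_j)N_i}$$
is therefore at least $\sqrt R$ or at most $1/\sqrt R$. In both cases $|\chi_i(\zeta)|\ge1/2$.

Start the mode from an arbitrary unit state. Taking generating functions in (19) gives
$$\chi_j(z)s_j(z)=y_j(z)+z^2f_j(\rho z)u(z),\tag{26}$$
where the real polynomial $y_j$ collects the initial conditions. By $\rho\varrho=e^{-1/h}$, (18) and (20), both $|y_j(z)|$ and $\|f_j(\rho z)\|$ are at most $e^{C\theta}$ for $|z|\le\varrho$.

Choose $u=\sum_j\pi_j\prod_{i\ne j}\chi_i$. Here $\pi_j$ is the vector polynomial of degree less than $N_j$ with the values
$$\pi_j(\zeta)=-\frac{y_j(\zeta)\,f_j(\rho\zeta)^*}{\zeta^2\,\|f_j(\rho\zeta)\|^2\prod_{i\ne j}\chi_i(\zeta)}$$
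at the roots of $\chi_j$. These values are conjugate symmetric, so $\pi_j$ is real. By (20), they have norm at most $e^{C\theta}$. The coefficient of $z^l$ in $\pi_j$ is $N_j^{-1}\sum_\zeta\pi_j(\zeta)\zeta^{-l}$, and $|\zeta|^{-l}\le w_j$. Hence $\|u(z)\|\le e^{C\theta}$ on the disc.

The right side of (26) now vanishes at every root of $\chi_j$. Thus $s_j$ is a polynomial, bounded by $e^{C\theta}$ on $|z|=\varrho$. The generating function of the register is bounded there by $(1+h)(1+\varrho\|u(z)\|)$. Parseval's identity gives
$$\sum_{k\ge0}\varrho^{2k}\big(\|x(k)\|^2+\|u(k)\|^2\big)\le e^{2C\theta}.$$

The linear quadratic problem for $(\varrho A,\varrho B)$ with identity weights therefore has a stabilizing optimal gain $K$, with cost matrix $P\preceq e^{2C\theta}I$. Individual terms of the cost show that
$$\|K\|^2\le\|P\|,\qquad\varrho^{2t}\|(A+BK)^t\|^2\le\|P\|.$$
Also $\|[A\ B]\|\le e^{C\theta}$. Taking $\varepsilon=1/(2C)$ gives (1) with $\sqrt\kappa$ in place of $\kappa$. The cost of this fixed stabilizing gain is continuous in $(A,B)$, so (1) holds in a neighborhood of the mode. ∎

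### A.5 Proof of Lemma 4.2

Choose $t_0<t$ and a unit vector $\eta$ with $\eta'u(t_0)=U(t)$.

*Step 1: A Remez-type estimate.* Let $P$ be a real polynomial of degree at most $l\ge1$ that has a coefficient of modulus $\mu>0$. For $\delta\in(0,1)$, we claim that
$$\operatorname{meas}\{y\in[1,2]:|P(y)|\le\mu(\delta/17)^l\}\le\delta.\tag{27}$$
Otherwise this set contains points $y_0<\dots<y_l$ with $y_j-y_i\ge(j-i)\delta/l$. Lagrange interpolation bounds every coefficient of $P$ by
$$\mu\Big(\frac\delta{17}\Big)^l\sum_{i=0}^l\frac{(3l/\delta)^l}{i!\,(l-i)!}\le\mu\Big(\frac{6e}{17}\Big)^l<\mu,$$
which is a contradiction.

*Step 2: An input path that past inputs have not excited.* Let $u(0),\dots,u(D-1)$ be given, with $D\le65t$, and put $\tilde u=\sum_k\rho^{-k}u(k)z^k$. We use a recursion of order-basis type (cf. Beckermann and Labahn, 1994).

Start with $\Theta^{(0)}=I$. If $\Theta^{(i)}\tilde u=z^i(v_i+O(z))$, choose a real rank-one orthogonal projector $P_i$ with $P_iv_i=v_i$, and set
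$$\Theta^{(i+1)}=(I-P_i+zP_i)\Theta^{(i)}.$$
The polynomial $\Theta=\Theta^{(D)}$ has degree at most $D$ and is unitary on $|z|=1$. It satisfies $\det\Theta=z^D$ and $\Theta\tilde u=O(z^D)$.

For a delay $D_0\in\{t,32t\}$, consider
$$f(z)=z^{D_0}\eta'+v\,z^N\psi\,\Theta(z),\tag{28}$$
where $v$ is uniform on $[1,2]$ and $\psi$ is an independent centered Gaussian row with covariance $I/m$. The degree of $f$ is at most $66t<2T$. The first term contributes nothing to (19) before time $D_0+2$. The second contributes nothing before time $D+N+2$.

We claim that, for each fixed $w$, condition (20) fails with probability at most $3/16$. By Markov's inequality, $\|\psi\|\le4$ except with probability $1/16$. On that event, $\sum\|f_i\|^2\le81$.

Now let $y=\rho\zeta$ with $w\zeta^N=1$. The quadratic form $\mathcal Q=\|\psi\Theta(y)\|^2$ satisfies
$$\mathbb E\mathcal Q=\operatorname{tr}\big(\Theta(y)\Theta(y)^*\big)/m\ge|\det\Theta(y)|^{2/m}=|y|^{2D/m}.$$
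Diagonalizing the form gives $\mathbb E\exp(-\mu\mathcal Q/\mathbb E\mathcal Q)\le(1+2\mu)^{-1/2}$ for $\mu>0$. With $\mu=1/(2\delta^2)$, this yields $\Pr(\mathcal Q\le\delta^2\mathbb E\mathcal Q)\le2\delta$. Take $\delta=1/(32N)$. Given $\psi$, the values of $v$ for which $\|f(y)\|<\delta\|y^N\psi\Theta(y)\|$ form a set of diameter at most $2\delta$.

A union bound over the $N$ roots shows that, except with probability $1/8$, all roots satisfy
$$\|f(y)\|\ge(32N)^{-2}|y|^{N+D/m}\ge e^{-202\theta}.$$
The last inequality uses $|y|\ge e^{-3\lambda}$, $\lambda N\le2\theta$, $\lambda D/m\le65\theta$ and (17). This proves the claim.

*Step 3: Growth against an affine law, for option a).* Take $D=D_0=t$. Consider the trajectory that would result if the law in force at time $t$ were never changed. Its states and inputs at time $k$ are polynomials in $(v,w)$, of total degree at most
$$\lfloor(k-t)/N\rfloor_+.\tag{29}$$
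This follows by induction. The terms of (19) that carry a factor $v$ or $w$ vanish for $k<t+N$, and afterwards involve only signals at times at most $k-N$. All other relations are affine, with coefficients independent of $(v,w)$.

For $j\ge1$, put $k^{(j)}=t_0+t+2+jN$. At $v=0$,
$$s(k^{(j)})=\rho^t\sum_{i\ge0}w^i\,\eta'u\big(t_0+(j-i)N\big).$$
Terms with $i>j$ contain only powers of $w$ above $j$. Terms with $i<j$ have degree at most $j-1$, by (29) and $t_0<t$. The coefficient of $v^0w^j$ in $s(k^{(j)})$ is therefore exactly $\rho^tU(t)$, whatever the law.

For each integer $\iota\in[2,p^2]$, take $j=\lceil\iota t/N\rceil$. Then $k^{(j)}\le(\iota+3)t$, and $s(k^{(j)})$ has total degree at most $2j$. Let $w/\bar w$ be uniform on $[1,2]$, independent of $(v,\psi)$.

For fixed $\psi$, apply (27) twice with $\delta=1/(16p^2)$: first in $w/\bar w$ to the coefficient of $v^0$, and then in $v$. Since $\bar w\ge p^{27}\ge(17/\delta)^8$, we obtain
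$$|s(k^{(j)})|\ge\rho^tU(t)\,\bar w^j(\delta/17)^{4j}\ge\rho^tU(t)\,\bar w^{j/2}\ge U(t)e^{a(\iota/2-1)}\tag{30}$$
except with probability $2\delta$. The total failure probability, over all $\iota$ and including Step 2, is at most $1/8+3/16<1$. Fix $(\psi,v,w)$ for which the loop is admissible and all the bounds (30) hold.

Now run the actual controller. Let $t^\circ$ be the smallest of its first update time after $t$, $\lceil p^2t\rceil$ and $T$.

If $t^\circ<16t$, then $t^\circ$ is an update time, and $t^+=\max\{t^\circ,4t\}$ satisfies a).

Otherwise, take $\iota=\lfloor t^\circ/t\rfloor-3$. Up to $t^\circ$, the actual states agree with those under the unchanged law. Since $t^\circ\ge16t$, (30) provides a time $k^*$ with
$$k^*\le t^\circ,\qquad|s(k^*)|\ge U(t)e^{3a+\lambda t^\circ/8}.\tag{31}$$

*Step 4: Growth against any controller, for option b).* First use $f=z^{32t}\eta'$ alone. The inputs up to time $32t$ then do not depend on $w$. Put $j=\lceil30t/N\rceil$ and $k^*=t_0+32t+2+jN\le65t$.

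The value $s(k^*)$ involves only those inputs. It is a polynomial in $w$ of degree at most $2j$, whose coefficient of $w^j$ is $\rho^{32t}U(t)$. By (27) with $\delta=1/2$, some $w\in[\bar w,2\bar w]$ gives
$$|s(k^*)|\ge\rho^{32t}U(t)\,\bar w^{j/2}\ge U(t)e^{14a}.$$
Fix this $w$ and run the controller up to $t^\circ=65t$. Apply Step 2 with $D=65t$ and $D_0=32t$ to make the loop admissible. The added term does not change the trajectory up to $t^\circ$. Hence (31) holds in this case too.

*Step 5: From a large loop state to a large input.* Assume (31). If some $k\in[t^\circ,T]$ satisfies $U(k)\ge U(t)e^{\lambda k/8}$, let $t^+$ be the first such time.

Otherwise, set $t^+=T$ and $\bar U=U(t)e^{\lambda t^\circ/8}$. Then $U(k^*+iN)\le\bar U\bar w^{i/8}$ whenever $k^*+iN\le T$. By (19) and (20),
$$|s(k)-ws(k-N)|\le9(1+h)U(k)\le e^aU(k).$$
Since $\bar w\ge2\bar w^{1/8}$, induction from (31) gives
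$$|s(k^*+iN)|\ge e^{3a}\bar U\bar w^{i/8}$$
for all these $i$. The last of these samples is a coordinate of $x(T)$. Using $k^*\le t^\circ$ and $\lambda N\le a$, we obtain $\|x(T)\|\ge U(t)e^{\lambda T/8}$.

In either case $t^+\ge t^\circ$ and $V(t^+)\ge U(t)e^{a\xi/8}$. The remaining assertions of a) and b) follow from the definition of $t^\circ$. ∎
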